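# Approximate confidence distribution computing with arbitrary summary statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate confidence distribution computing (ACDC) replaces the prior in a likelihood-free rejection sampler by a proposal built from minibatches of the data. Its large sample theory needs an asymptotically normal summary statistic and a proposal much wider than the likelihood of that summary. We ask what guarantee remains when both requirements are dropped. The minibatch proposal acts as a prior centred at the true parameter, and such a prior can lower coverage. For a scalar parameter we determine exactly how much. The worst error probability of a one-sided limit with nominal error $\alpha$ is the ruin probability of a random walk determined by the shape of the proposal. It is at most $2\alpha$ for log-concave shapes, and about $1.66\alpha$ for the Gaussian shape and small $\alpha$. When the tolerance is negligible or is matched by added noise, ACDC obeys this sharp bound asymptotically for every sequence of summaries. The bound holds on average over each interval of parameter values, and pointwise in location models. No such bound is free of the dimension, but one random shift of the proposal restores nominal average coverage in every fixed dimension.

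## 1 Introduction

### 1.1 The minibatch proposal as a prior centred at the truth

Thornton, Li and Xie [15] introduced ACDC to obtain frequentist inference for models that can be simulated but whose likelihood cannot be evaluated. The method takes a summary statistic $S_n$ with observed value $s_{\rm obs}$, a data-dependent density $r_n$, and a kernel $K_\varepsilon$ with tolerance $\varepsilon$.

> **Algorithm 1 (ACDC).** Repeat the following steps.
> 1. Draw $\theta\sim r_n$, discarding it if it lies outside the parameter space $\Theta$.
> 2. Simulate a data set at $\theta$ and compute its summary $s$.
> 3. Keep $\theta$ with probability proportional to $K_\varepsilon(s-s_{\rm obs})$.

The retained values have the distribution
$$Q_n(d\theta)\propto r_n(\theta)f_{n,\varepsilon}(s_{\rm obs}\mid\theta)\,d\theta,\qquad f_{n,\varepsilon}(s\mid\theta)=E_\theta K_\varepsilon(S_n-s),$$
and the quantiles of $Q_n$ are reported as confidence limits. For a scalar parameter with true value $\theta_0$, put
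$$U_n=Q_n([\theta_0,\infty)).$$
Then $Q_n$ is a confidence distribution when $U_n$ is uniform, and $\operatorname{pr}(U_n\le\alpha)$ measures the error of the upper limit with nominal error $\alpha$.

The recommended $r_n$ is a kernel density estimate of point estimates computed on small batches of the data. Validity with this choice is proved in [15] when $S_n$ satisfies a central limit theorem and $r_n$ contracts more slowly than the likelihood of $S_n$. The authors warn that coverage may be lost otherwise. Yet in one of their simulations the summary is the mean of a Cauchy sample and the batch estimates are medians. Both assumptions fail there, and the reported coverage is 97% at the nominal level 95%.

This raises the question studied here: *what coverage does minibatch ACDC guarantee if nothing is assumed about the summary statistic?*

The starting point is a comparison of scales. With regular estimators on batches of size $m\ll n$, the proposal has width of order $m^{-1/2}$, while its centre is much closer than that to $\theta_0$. On its own scale, it is a prior centred at the truth. One might expect such a prior only to help. We show that it can always do some harm, and we compute the largest harm exactly. For the usual minibatch scheme, the worst limiting coverage of a nominal 95% interval lies between 91.4% and 92.1%, in the sense of Section 3.

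### 1.2 Related work on coverage in likelihood-free inference

The coverage results for approximate Bayesian computation (ABC) in [7, 10], like their extension in [15], rest on a limit theorem for the summary. Noisy ABC [5] is calibrated for every summary, but only on average over the prior used in the algorithm. Our guarantee holds for all absolutely continuous averages at once, although the algorithm uses none of them. Methods that calibrate a test at each parameter value [2, 3] also allow general statistics, but they do not describe the output of Algorithm 1.

The closest mathematical work concerns localized conformal prediction. Guan [8] showed that a quantile weighted by a kernel centred at the test point can undercover. Hore and Barber [9] restored coverage by randomizing the centre of the kernel, and Algorithm 2 below adapts their idea. The quantity in our Theorem 1 is a weighted rank of this kind, in which the same variable is used for ranking and for weighting. We know of no earlier determination of its worst case.

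Marchand and Strawderman [12] bound the coverage of credible intervals under a fixed truncated flat prior. The factor two in Corollary 1 recalls Meng's bound for posterior predictive $p$-values [13], though the proof is different. Our tools are the fluctuation theory of random walks [6, Chapter XII], Lindley's equation [11], and the covering argument from kernel regression [4, 14].

### 1.3 Notation and outline of topics

The parameter space $\Theta\subset\mathbb R^p$ is open, and $p$ is fixed. The dimension of $S_n$ is unrestricted. The kernel $K$ is an even probability density, and $\varepsilon=\varepsilon_n$ is deterministic. If $\varepsilon=0$, then $f_{n,0}$ denotes the density of $S_n$ with respect to a $\sigma$-finite measure. We write $\phi$ for the standard normal density, $d_{\rm TV}$ for total variation distance, and
$$w(u)=(1+|u|^2)^{-p},\qquad \|g\|=\sup_u |g(u)|/w(u).$$
The letters $c$ and $C$ denote positive constants that may change from line to line.

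Section 2 solves the finite sample problem for a proposal centred exactly at the truth. Section 3 transfers the solution to ACDC. Section 4 gives examples, including those that prove sharpness, and Section 5 discusses the scope of the results. The proofs are in the Appendix.

## 2 Frequentist guarantees for a centred proposal

### 2.1 The exact worst case

Throughout this section, $\rho$ is a continuous even probability density on $\mathbb R$ that is nonincreasing on $[0,\infty)$, and $0<\alpha<1/2$.

Suppose that the error $\theta-S_n$ has a law $\mu$ free of $\theta$. Take zero tolerance and the proposal $\rho(\theta-\theta_0)$. Then $x=\theta_0-s_{\rm obs}$ has law $\mu$, and $U_n$ equals
$$U_{\rho,\mu}(x)=\frac{\int_{[x,\infty)}\rho(y-x)\,\mu(dy)}{\int_{\mathbb R}\rho(y-x)\,\mu(dy)}.\tag{1}$$
For every probability measure $\mu$, this ratio is defined on the support of $\mu$.

We associate a random walk with $\rho$. Let $\xi>0$ satisfy
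$$\operatorname{pr}(\xi>u)=\bar\rho(u):=\rho(u)/\rho(0),\qquad u\ge0.$$
Let $J$ equal $\xi$ with probability $1-\alpha$ and $-\xi$ with probability $\alpha$, the sign being independent of $\xi$. Put $W_0=0$ and $W_j=J_1+\dots+J_j$, for independent copies $J_i$ of $J$. The *ruin probability* of this walk is
$$\psi_\rho(\alpha)=\operatorname{pr}(W_j<0\text{ for some }j).$$
It does not change when $\rho$ is rescaled.

**Theorem 1.** *With the maximum taken over all probability measures on $\mathbb R$,*
$$\max_\mu\ \mu\{x:U_{\rho,\mu}(x)\le\alpha\}=\psi_\rho(\alpha)=1-\exp\Big\{-\sum_{j\ge1}\frac{\operatorname{pr}(W_j<0)}{j}\Big\}.\tag{2}$$
*The law of $-\min_{j\ge0}W_j$ attains the maximum. The supremum over laws with a smooth positive density has the same value.*

The extremal law has an atom at zero and a tail on the right, so it describes a summary that is usually very accurate and occasionally not. When the error falls in the tail, the proposal discounts the more remote part of the tail more than it discounts the atom. The output then gives too little mass to the region beyond the truth.

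### 2.2 Explicit bounds

For independent copies $\xi_i$ of $\xi$, define
$$c_\rho=1+\sum_{j\ge1}E\,\bar\rho(\xi_1+\dots+\xi_j).$$

**Corollary 1.**

*(a) For every $\rho$, $\ \alpha/(1-\alpha)\le\psi_\rho(\alpha)\le c_\rho\,\alpha/(1-\alpha)$.*

*(b) If $\rho$ is log-concave, then $c_\rho\alpha\le\psi_\rho(\alpha)\le2\alpha$. The Laplace density gives $\psi_\rho(\alpha)=2\alpha$.*

*(c) For the Gaussian density, $1.656<c_\phi<1.665$.*

*(d) Without log-concavity, $\sup_\rho\psi_\rho(\alpha)=1$ for every $\alpha$.*

*(e) If $\mu$ has an even log-concave density, then $\mu\{U_{\rho,\mu}\le\alpha\}\le\alpha$ for every $\rho$.*

By (a), every centred proposal of this kind undercovers for some summary. By (d), symmetry and unimodality about the truth give no protection on their own. Part (e) explains why the loss cannot be seen in a calculation with a Gaussian summary.

## 3 Large sample theory

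### 3.1 A coverage theorem for arbitrary summaries

We use one condition on the tolerance and one on the proposal.

**Condition 1.** *For every $\theta$, the total variation distance between the law of $s_{\rm obs}$ under $\theta$ and the law with density $f_{n,\varepsilon}(\cdot\mid\theta)$ tends to zero.*

This holds trivially for exact matching. It holds for $\varepsilon_n=o(a_n^{-1})$ when the density of $a_n(S_n-s(\theta))$ converges in $L^1$ for some centring $s(\theta)$. It also holds for *every* summary and tolerance if, as in noisy ABC [5], one draw from $K_\varepsilon$ is added to the observed summary before the algorithm starts.

**Condition 2.** *There are a sequence $\tau_n\to\infty$, a continuous family of invertible matrices $M(\theta)$, and a continuous probability density $\rho$ with $\rho(0)>0$ and $\rho=o(w)$ at infinity, with the following property. For every $\theta$, the function*
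$$\rho_n(u)=\tau_n^{-p}\,|\det M(\theta)|\;r_n\{\theta+\tau_n^{-1}M(\theta)u\}$$
*satisfies $\|\rho_n-\rho\|\to0$ in probability under $\theta$.*

Condition 2 does not involve $S_n$. In particular, it restricts neither the relative widths of the proposal and the likelihood, nor the dependence between $r_n$ and $s_{\rm obs}$.

**Theorem 2.** *Let $p=1$ and $0<\alpha<1/2$. Assume Conditions 1 and 2, with $\rho$ as in Section 2. Then, for every probability density $\pi$ on $\Theta$,*
$$\limsup_{n\to\infty}\int\operatorname{pr}_\theta(U_n\le\alpha)\,\pi(\theta)\,d\theta\le\psi_\rho(\alpha).$$
*The same bound holds for $1-U_n$.*

The summaries may be inconsistent, discrete or of growing dimension, and they need not identify $\theta$. Fatou's lemma also gives $\liminf_n\operatorname{pr}_\theta(U_n\le\alpha)\le\psi_\rho(\alpha)$ for almost every $\theta$. Section 4.2 shows that exceptional parameter values can occur.

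For location summaries no averaging is needed, and Condition 1 can be removed at the price of a factor two in the level.

**Theorem 3.** *Let $\Theta=\mathbb R$, and let $S_n$ be scalar with the law of $\theta-S_n$ free of $\theta$. Assume Condition 2, with $\rho$ as in Section 2. The following hold at every $\theta$, for $U_n$ and also for $1-U_n$.*

*(a) Under Condition 1, $\limsup_n\operatorname{pr}_\theta(U_n\le\alpha)\le\psi_\rho(\alpha)$ for $\alpha<1/2$.*

*(b) Let $\rho$ and $K$ be log-concave, let $\varepsilon_n>0$ be arbitrary, and add no noise to the observed summary. Then $\limsup_n\operatorname{pr}_\theta(U_n\le\alpha)\le4\alpha$ for $\alpha<1/4$. If $\rho$ and $K$ are Gaussian, the bound improves to $\psi_\phi(2\alpha)$.*

### 3.2 Designing $r_n$

Split an independent and identically distributed sample into $k=k_n$ disjoint batches of equal size, with point estimates $\hat\theta_1,\dots,\hat\theta_k$. Let $r_n$ be their Gaussian kernel density estimate with bandwidth $b_n/\tau_n$, where $\tau_n\to\infty$.

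**Lemma 1.** *Put $V_j=\tau_n(\hat\theta_j-\theta)$. Suppose that, under each $\theta$, $V_1$ converges in law to $N(0,\Sigma(\theta))$ and $\limsup_nE|V_1|^{4p}<\infty$, where $\Sigma$ is continuous and positive definite. Suppose that $b_n\to b\in[0,\infty)$ and $kb_n^{2p}\to\infty$. If $b=0$, suppose also that the density of $V_1$ converges in $\|\cdot\|$. Then Condition 2 holds with $\rho=\phi$ and $M=(\Sigma+b^2I_p)^{1/2}$.*

The relevant bound is therefore $\psi_\phi$, and Corollary 1 gives
$$0.0414\le\psi_\phi(0.025)\le0.0427.$$
In the sense of Theorem 2, an equal-tailed interval of nominal level 95% has coverage at least 91.4%, whatever the summary. The nominal level 97.1% guarantees coverage 95%.

The loss arises because the proposal is centred more accurately than its width suggests. It can be removed by making the centre less accurate.

> **Algorithm 2 (shifted ACDC).**
> 1. Draw $\theta',\theta''$ independently from $r_n$, once only.
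> 2. Run Algorithm 1 with the proposal $r_n\{\,\cdot-(\theta'-\theta'')/\sqrt2\,\}$.

**Theorem 4.** *Let $p\ge1$, and assume Conditions 1 and 2 with $\rho=\phi$. Let $\tilde Q_n$ be the output law of Algorithm 2, and let $\chi:\Theta\to\mathbb R$ be a Borel function whose level sets are Lebesgue null. For every probability density $\pi$ on $\Theta$ and every $\alpha\in(0,1)$,*
$$\lim_{n\to\infty}\int\operatorname{pr}_\theta\big[\tilde Q_n\{y:\chi(y)\ge\chi(\theta)\}\le\alpha\big]\,\pi(\theta)\,d\theta=\alpha.$$

The probability here includes the random shift. The shift leaves the width of the proposal unchanged and needs no simulation from the model.

## 4 Examples

### 4.1 The location parameter of Cauchy data

Take medians on batches of size $m=\lfloor\sqrt n\rfloor$, and a bandwidth proportional to $m^{-1/2}$. Standardized Cauchy medians are asymptotically normal and their fourth moments converge [1], so Lemma 1 applies with $\tau_n=\sqrt m$.

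Theorem 3 now covers every summary $(1-t_n)\operatorname{median}+t_n\operatorname{mean}$, with arbitrary weights $t_n\in[0,1]$. The choices $t_n=0$ and $t_n=1$ give the summaries of Settings 1 and 2 in [15]. The choice $t_n=m^{-1/2}$ gives an asymptotically Cauchy likelihood of the same order of width as the proposal, so that neither factor in $Q_n$ can be neglected.

### 4.2 Unfavourable summaries of normal data

Let $X_1,\dots,X_n$ be independent $N(\theta,I_p)$ vectors. Build $r_n$ from batch means, with $m=\lfloor\sqrt n\rfloor$, $k=\lfloor n/m\rfloor$ and bandwidth $m^{-1/2}$. Only the summary varies in the next result.

**Proposition 1.** *Fix $0<\alpha<1/2$ and $\delta>0$. Each of the following occurs for Algorithm 1 with some summaries and tolerances satisfying Condition 1.*

*(a) For $p=1$, $\liminf_n\operatorname{pr}_\theta(U_n<\alpha)\ge\psi_\phi(\alpha)-\delta$ at every $\theta$.*

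*(b) For $p=1$, the equal-tailed interval of nominal level $1-2\alpha$ has limiting error at least $2\psi_\phi(\alpha)/\{1+\psi_\phi(\alpha)\}-\delta$ at every $\theta$.*

*(c) For $p=1$, $\operatorname{pr}_0(U_n<\alpha)\to1$.*

*(d) For some $p$, the equal-tailed interval of nominal level $1-2\alpha$ for the first coordinate has limiting coverage at most $\delta$ at every $\theta$.*

Part (a) shows that Theorems 2 and 3(a) are sharp for an actual minibatch proposal. Part (b) gives coverage below 92.1% at the nominal level 95%. Part (c) shows that Theorem 2 cannot hold pointwise for all summaries. Part (d) shows that Algorithm 1 has no guarantee free of the dimension, whereas Theorem 4 applies to that same example.

## 5 Discussion

For a scalar parameter, the rate condition and the central limit theorem of [15] serve to make coverage exact. Without them, the error of a confidence limit can grow by a factor of about $5/3$ at conventional levels, and no more. A user who cannot verify these assumptions can raise the nominal level slightly, or shift the proposal at random.

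The results concern the law of the accepted draws at a deterministic tolerance. They do not cover regression adjustment or a tolerance set by an acceptance proportion, both of which are used in the simulations of [15]. They also say nothing about the length of the intervals. For two-sided intervals we have located the worst error only between $2\psi_\phi/(1+\psi_\phi)$ and $2\psi_\phi$, and we do not claim that the constants in Theorem 3(b) are optimal.

## Appendix A. Theorem 1

Write $\psi=\psi_\rho(\alpha)$. The variable $\xi$ has no atoms and has finite mean $1/\{2\rho(0)\}$. Since $EJ>0$, we have $W_j\to\infty$ almost surely, and hence $\psi<1$.

The second equality in (2) is Sparre Andersen's formula for the first ladder epoch [6, Section XII.7]. Each term of the series is continuous and nondecreasing in $\alpha$, and the series is finite for every $\alpha<1/2$. Thus $\psi_\rho$ is continuous on $(0,1/2)$.

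Let $F$ be the distribution function of $\mu$. If $x$ is not an atom of $\mu$, Fubini's theorem gives
$$R(x):=\int_{y\ge x}\bar\rho(y-x)\,\mu(dy)=EF(x+\xi)-F(x),$$
$$L(x):=\int_{y<x}\bar\rho(x-y)\,\mu(dy)=F(x)-EF(x-\xi).$$
We have $U_{\rho,\mu}=R/(R+L)$, and
$$(1-\alpha)R(x)-\alpha L(x)=EF(x+J)-F(x).\tag{3}$$

*Upper bound when $\mu$ has no atoms.* The set
$$\mathcal B=\{x:EF(x+J)\le F(x)\}$$
is closed, and by (3) it contains $\{U_{\rho,\mu}\le\alpha\}$. Its complement is a countable union of disjoint open intervals, which we call gaps.

Run the walk from a point $z$, and push it to the right endpoint whenever it lands in a gap:
$$Z_0=z,\qquad Y_j=\inf(\mathcal B\cap[Z_j,\infty)),\qquad Z_{j+1}=Y_j+J_{j+1}.$$
Here $\inf\emptyset=\infty$, the state $\infty$ is absorbing, and $F(\infty)=1$.

Since $Y_j\in\mathcal B\cup\{\infty\}$, we have $EF(Z_{j+1})\le EF(Y_j)$. Since $Y_j\ge z+W_j$, we have $EF(Y_j)\to1$. Telescoping gives
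$$1-F(z)\le\sum_{j\ge0}E\{F(Y_j)-F(Z_j)\}\le\sum_{\text{gaps }G}\mu(G)\,E\,\#\{j:Z_j\in G\}.\tag{4}$$

If $Z_j\in G$, then $Y_j=\sup G$, and $Z_{j+i}\ge\sup G+W_{j+i}-W_j$ for all $i\ge1$. A later visit to $G$ therefore requires $W_{j+i}-W_j<0$ for some $i$. This event has conditional probability $\psi$. By the strong Markov property, the expected number of visits to any gap is at most $1/(1-\psi)$.

Letting $z\to-\infty$ in (4) gives $1\le\mu(\mathcal B^c)/(1-\psi)$, that is, $\mu(\mathcal B)\le\psi$.

*Upper bound in general.* The function $\rho1_{[0,\infty)}$ is bounded and upper semicontinuous. By the portmanteau theorem, if $\mu_j\to\mu$ weakly and $x_j\to x\in\operatorname{supp}\mu$, then
$$\limsup_jU_{\rho,\mu_j}(x_j)\le U_{\rho,\mu}(x).\tag{5}$$
Let $\mu_j$ be the law of $x+\zeta/j$, where $x\sim\mu$ and $\zeta\sim\phi$ are independent. For $\beta<1/2$, (5) and Fatou's lemma give
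$$\mu\{U_{\rho,\mu}<\beta\}\le\liminf_j\mu_j\{U_{\rho,\mu_j}<\beta\}\le\psi_\rho(\beta).\tag{6}$$
Now let $\beta\downarrow\alpha$.

*Attainment.* Let $D=-\min_{j\ge0}W_j$, with law $\mu^*_\alpha$ and distribution function $F$. Conditioning on the first step shows that $D$ has the law of $\max(0,D-J)$, with $J$ independent of $D$. Hence $D$ has no atoms in $(0,\infty)$, and $F$ satisfies Lindley's equation
$$F(x)=EF(x+J),\qquad x\ge0.$$
By (3), $U_{\rho,\mu^*_\alpha}(x)=\alpha$ at every $x>0$ in the support. These points have total mass $\operatorname{pr}(D>0)=\psi$.

For the last assertion, apply the first inequality of (6) with $\beta=\alpha$ and $\mu=\mu^*_{\alpha'}$, and let $\alpha'\uparrow\alpha$. ∎

## Appendix B. Corollary 1

Let $N=\min\{j\ge1:W_j>0\}$ and $H=W_N$, and let $H_i$ be independent copies of $H$. The duality lemma [6, Section XII.2] states that the measure
$$\sum_{j\ge0}\operatorname{pr}(W_1>0,\dots,W_j>0,\ W_j\in\cdot\,)$$
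is the renewal measure of $H$. Applied to $-W$, it also gives $EN=1/(1-\psi)$. Wald's identity and a decomposition at the time of ruin therefore give, respectively,
$$(1-2\alpha)E\xi=(1-\psi)EH,\qquad\psi=\alpha\sum_{j\ge0}E\,\bar\rho(H_1+\dots+H_j).\tag{7}$$

(a) The first step alone shows that $\operatorname{pr}(H>u)\ge(1-\alpha)\bar\rho(u)$. Thus $EH\ge(1-\alpha)E\xi$, and the first identity in (7) gives the lower bound.

The same inequality shows that $H$ dominates stochastically a variable equal to $\xi$ with probability $1-\alpha$ and to zero otherwise. The renewal measure of that variable is $1/(1-\alpha)$ times the renewal measure of $\xi$. Since $\bar\rho$ is nonincreasing, the second identity gives the upper bound.

(b) Log-concavity gives $\bar\rho(u+v)\le\bar\rho(u)\bar\rho(v)$ for $u,v\ge0$. Hence
$$\operatorname{pr}(H>u)=(1-\alpha)\sum_{j\ge0}E\{\bar\rho(u-W_j);N>j\}\le\bar\rho(u)\operatorname{pr}(H>0)=\bar\rho(u).$$
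So $H$ is stochastically smaller than $\xi$, with equality in law for the Laplace density. Both bounds follow from (7).

(c) Here $\xi$ has density $ue^{-u^2/2}$. Substitute $\xi_i=tP_i$, with $P$ in the unit simplex, and integrate over $t$. The $j$th term of $c_\phi$ becomes
$$\frac{E(1+|P|^2)^{-j}}{1\cdot3\cdots(2j-1)},\qquad P\sim\operatorname{Dirichlet}(2,\dots,2).$$
For $j=1$ this is $1/2$. In general $1/j\le|P|^2\le1$ and $E|P|^2=3/(2j+1)$. Bound the convex function $(1+v)^{-j}$ below by Jensen's inequality and above by its chord. The terms $j=2,3,4$ then lie in
$$[0.1302,\,0.1352],\qquad[0.02286,\,0.0253],\qquad[0.0030,\,0.0036].$$
Every numerator is at most $1/2$, so the remaining terms sum to less than $0.0006$. Adding these bounds proves (c).

(d) Take $\xi=e^{tV}$ with $V$ uniform on $(0,1)$, which defines an admissible $\rho$. As $t\to\infty$, the largest of the first $j$ steps determines the sign of $W_j$. Hence $\operatorname{pr}(W_j<0)\to\alpha$ for each $j$, and the series in (2) tends to infinity by Fatou's lemma.

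(e) The function $\bar F=1-F$ is log-concave. For $x\ge0$ inside the support and $t>0$,
$$\frac{\bar F(x+t)}{\bar F(x)}\le\frac{\bar F(-x+t)}{\bar F(-x)}=\frac{F(x-t)}{F(x)}.$$
Averaging over $t=\xi$ gives $R/\bar F\ge L/F$, so $U_{\rho,\mu}(x)\ge\bar F(x)$. For $x<0$, symmetry and unimodality of $\mu$ give $U_{\rho,\mu}(x)\ge1/2$. Therefore $\mu\{U_{\rho,\mu}\le\alpha\}\le\mu\{\bar F\le\alpha\}=\alpha$. ∎

## Appendix C. Theorems 2 and 4

### C.1 Notation

Fix a compact set $\Theta_0\subset\Theta$ and a closed cube $\Delta\subset\Theta_0$ with centre $\theta_\Delta$. Draw $\theta_0$ uniformly from $\Delta$, and then draw the data. Put
$$T=\tau_nM(\theta_\Delta)^{-1},\qquad\tilde\rho_n(u)=|\det T|^{-1}r_n(\theta_0+T^{-1}u),\qquad\eta_n=\|\tilde\rho_n-\rho\|.$$
We have $\tilde\rho_n(u)=|\det A|\,\rho_n(Au)$ with $A=M(\theta_0)^{-1}M(\theta_\Delta)$. Since $\rho$ is continuous and $o(w)$, we have $\|\,|\det A|\rho(A\,\cdot)-\rho\|\to0$ as $A\to I_p$. Condition 2 and dominated convergence thus give
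$$\eta_n\le\omega(\Delta)+o_P(1),\tag{8}$$
where $\omega(\Delta)\to0$ as the diameter of $\Delta$ tends to zero, uniformly over $\Delta\subset\Theta_0$.

Let $\nu_s(dy)=f_{n,\varepsilon}(s\mid y)\,dy$ on $\Theta$. The *reference law* of $(\theta_0,s_{\rm obs})$ is the law with density $|\Delta|^{-1}1_\Delta(\theta_0)f_{n,\varepsilon}(s\mid\theta_0)$. By Condition 1, its total variation distance from the actual law tends to zero.

Let $Q_n^z$ be the output law for the proposal $r_n(\cdot-T^{-1}z)$, and define the probability measure
$$O^z(dy)\propto\rho\{T(y-\theta_0)-z\}\,1_\Delta(y)\,\nu_{s_{\rm obs}}(dy).$$

### C.2 Replacing the proposal by its limit

**Lemma 2.** *Let $\mathcal Z$ be compact, with $\rho(-z)>0$ for all $z\in\mathcal Z$. There is a constant $C$, not depending on $\Delta\subset\Theta_0$, such that for every $\delta\in(0,1)$,*
$$\limsup_n\operatorname{pr}\Big\{\sup_{z\in\mathcal Z}d_{\rm TV}(Q_n^z,O^z)>\delta\Big\}\le C\omega(\Delta)/\delta.$$

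*Proof.* Choose $\gamma\in(0,1)$ such that $\rho(u-z)\ge c$ for $|u|\le\gamma$ and $z\in\mathcal Z$. For large $n$, partition $\Delta$ into congruent cubes $D$ of volume at least $c\tau_n^{-p}$, such that $|T(y-x)|\le\gamma$ for $x,y$ in the same cube. Let $D(x)$ be the cube containing $x$. For a Borel set $B\subset\Theta$, and with $s=s_{\rm obs}$, define
$$\Lambda(B)=\frac{\int_Bw\{T(y-\theta_0)\}\,\nu_s(dy)}{\nu_s\{D(\theta_0)\}}.$$
The denominator is positive and finite almost surely under the reference law.

If $a$ and $b$ are nonzero finite measures, the total variation distance between their normalizations is at most $|a-b|(\Theta)/b(\Theta)$. Apply this to the measures
$$a=\tilde\rho_n\{T(y-\theta_0)-z\}\,\nu_s(dy),\qquad b=\rho\{T(y-\theta_0)-z\}\,1_\Delta(y)\,\nu_s(dy).$$
Since $w(u-z)\le Cw(u)$ on $\mathcal Z$ and $b(\Theta)\ge c\,\nu_s\{D(\theta_0)\}$, we obtain
$$\sup_{z\in\mathcal Z}d_{\rm TV}(Q_n^z,O^z)\le C\{\eta_n\Lambda(\Delta)+(1+\eta_n)\Lambda(\Theta\setminus\Delta)\}.\tag{9}$$
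Whenever the right side is below one, $a$ is nonzero and finite, so that $Q_n^z$ is defined.

Now take expectations under the reference law. Integration over $\theta_0\in D$ cancels the denominator of $\Lambda$, and integration over $s$ turns $\nu_s(dy)$ into $dy$. Hence
$$E\Lambda(B)\le\frac1{|\Delta|}\sum_D\int_B\sup_{x\in D}w\{T(y-x)\}\,dy\le\frac{C\tau_n^p}{|\Delta|}\int_\Delta\int_Bw\{T(y-x)\}\,dy\,dx.$$
This is at most $C$ for $B=\Delta$. For $B=\Theta\setminus\Delta$ it tends to zero, by dominated convergence.

Both ratios are functions of $(\theta_0,s_{\rm obs})$ alone, so their tail probabilities under the actual and reference laws differ by $o(1)$. By (8), the right side of (9) is at most $C\omega(\Delta)\Lambda(\Delta)+o_P(1)$. Markov's inequality completes the proof. No independence between $r_n$ and $s_{\rm obs}$ has been used. ∎

### C.3 Proof of Theorem 2

Under the reference law, the conditional law of $\theta_0$ given $s_{\rm obs}=s$ is the normalized restriction $\mu$ of $\nu_s$ to $\Delta$. The variable $O^0([\theta_0,\infty))$ is then (1) at $x=\theta_0$, with $\rho$ rescaled by $T$. Apply Theorem 1 conditionally on $s$, and Lemma 2 with $\mathcal Z=\{0\}$. For $\alpha+\delta<1/2$,
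$$\limsup_n\frac1{|\Delta|}\int_\Delta\operatorname{pr}_\theta(U_n\le\alpha)\,d\theta\le\psi_\rho(\alpha+\delta)+C\omega(\Delta)/\delta.$$

Take $\Theta_0$ to be a compact interval, and average this inequality over a partition of $\Theta_0$. Let the mesh tend to zero, and then let $\delta\to0$. This proves the theorem when $\pi$ is uniform on $\Theta_0$.

Finite mixtures of such uniform densities are $L^1$-dense in the probability densities on $\Theta$, and the integrand lies in $[0,1]$. The result for general $\pi$ follows. Reflection gives the statement for $1-U_n$. ∎

### C.4 Proof of Theorem 4

We have $\tilde Q_n=Q_n^z$ with $z=T(\theta'-\theta'')/\sqrt2$. Given $\theta_0$, the data and $s_{\rm obs}$, the vectors $T(\theta'-\theta_0)$ and $T(\theta''-\theta_0)$ are independent with density $\tilde\rho_n$. The conditional law of $z$ is therefore within $C\eta_n$ of $N(0,I_p)$ in total variation.

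Extend the reference law by taking $z$ to be an independent standard normal vector. By (8), the actual law of $(\theta_0,s_{\rm obs},z)$ is within $C\omega(\Delta)+o(1)$ of this extension. Under the extension, Bayes' formula identifies $O^z$ as the conditional law of $\theta_0$ given $s_{\rm obs}$ and $T\theta_0+z$. This law is absolutely continuous, so $O^z\{\chi\ge\chi(\theta_0)\}$ is uniform.

Apply Lemma 2 with $\mathcal Z=\{|z|\le t\}$. The average over $\Delta$ of the probability in the theorem differs from $\alpha$ by at most
$$\delta+\operatorname{pr}\{|N(0,I_p)|>t\}+C_t\,\omega(\Delta)/\delta+o(1).$$
Partition a fixed cube and let the mesh tend to zero. Then let $t\to\infty$ and $\delta\to0$, and approximate $\pi$ as in Section C.3. ∎

## Appendix D. Theorem 3

Put $T=\tau_n/M(\theta_0)$, which we may take to be positive because $\rho$ is even. Let $\mu$ be the law of $T(\theta_0-S_n)$, and put $\sigma=T\varepsilon_n$ and $x=T(\theta_0-s_{\rm obs})$. In the coordinate $y=T(\theta-s_{\rm obs})$, the output law is proportional to $\rho_n(y-x)\,(\mu*K_\sigma)(dy)$.

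(b) Here $x\sim\mu$. Let $g=\rho*K_\sigma$ and $h=w*K_\sigma$. Replacing $\rho_n$ by $\rho$ changes the output in total variation by at most
$$\|\rho_n-\rho\|\,\frac{(h*\mu)(x)}{(g*\mu)(x)}.\tag{10}$$

We bound the mean of the ratio uniformly in $\mu$ and $\sigma$. Let $\ell=\max(1,\sigma)$, and choose $\gamma>0$ with $\rho(2\gamma)>0$ and $K(2\gamma)>0$. Then $g\ge c/\ell$ on $[-\gamma\ell,\gamma\ell]$. To see this, restrict the convolution to the part of $K_\sigma$ on $[-\gamma\sigma,\gamma\sigma]$ when $\sigma\le1$, and to the part of $\rho$ on $[-\gamma,\gamma]$ when $\sigma>1$.

The function $h$ is even and unimodal, as a convolution of two such functions. It satisfies $h(0)\le C/\ell$ and $\int h=\int w$. Partition $\mathbb R$ into intervals $D$ of length $\gamma\ell$. Since $g*\mu\ge c\mu(D)/\ell$ on $D$,
$$\int\frac{h*\mu}{g*\mu}\,d\mu\le\frac\ell c\,\sup_v\sum_D\sup_{x\in D}h(v-x)\le\frac\ell c\Big\{3h(0)+\frac{\int w}{\gamma\ell}\Big\}\le C.$$
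Hence (10) tends to zero in probability.

After the replacement, the upper tail of the output is
$$\frac{\int g_+(v-x)\,\mu(dv)}{(g*\mu)(x)},\qquad g_+(t)=\int_0^\infty\rho(u)K_\sigma(u-t)\,du.$$
For $u,t\ge0$ we have $K_\sigma(u-t)\ge K_\sigma(u+t)$, so $g_+(t)\ge g(t)/2$ for $t\ge0$. The upper tail is therefore at least $U_{g,\mu}(x)/2$. For small $\delta>0$, Theorem 1 gives
$$\operatorname{pr}(U_n\le\alpha)\le\psi_g(2\alpha+2\delta)+o(1).$$
The density $g$ is continuous, even and log-concave, and it is Gaussian when $\rho$ and $K$ are. Apply Corollary 1(b), or scale invariance in the Gaussian case, and let $\delta\to0$.

(a) By Condition 1, the law of $x$ is within $o(1)$ of $\mu'=\mu*K_\sigma$ in total variation. The argument for (10), with $(\mu',\rho,w)$ in place of $(\mu,g,h)$ and $\ell=1$, gives $U_n=U_{\rho,\mu'}(x)+o_P(1)$. Theorem 1 and the continuity of $\psi_\rho$ finish the proof.

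In both parts, reflection gives the result for $1-U_n$. ∎

## Appendix E. Lemma 1

Let $\phi_b$ be the $N(0,b^2I_p)$ density, and put $\hat g(u)=k^{-1}\sum_j\phi_{b_n}(u-V_j)$. It suffices to show that $\hat g$ converges in probability, in $\|\cdot\|$, to the $N(0,\Sigma+b^2I_p)$ density.

The function $1/w$ is a polynomial of degree $2p$. The Fourier transform of $\phi_{b_n}(\cdot-v)/w$ at frequency $t$ therefore has modulus at most $C(1+|v|)^{2p}e^{-b_n^2|t|^2/4}$. Fourier inversion and the independence of the batches give
$$E\|\hat g-E\hat g\|\le Ck^{-1/2}\{E(1+|V_1|)^{4p}\}^{1/2}\int e^{-b_n^2|t|^2/4}\,dt=O(k^{-1/2}b_n^{-p})\to0.$$

Suppose that $b>0$. The map $(b',v)\mapsto\phi_{b'}(\cdot-v)$ is continuous in $\|\cdot\|$, with norm at most $C(1+|v|)^{2p}$ for $b'$ near $b$. Convergence in law and uniform integrability then give the required limit of $E\hat g$.

Suppose that $b=0$. The inequality $w(u-v)\le2^p(1+|v|^2)^pw(u)$ shows that convolution with $\phi_{b_n}$ is bounded in $\|\cdot\|$, uniformly in $n$. We may thus replace the density of $V_1$ by its normal limit, for which the convergence is immediate. ∎

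## Appendix F. Proposition 1

By Lemma 1, Condition 2 holds with $\rho=\phi$ and overall scaling $T=\sqrt{m/2}$.

We first realize an arbitrary error law $\mu$ on $\mathbb R^p$. Choose a measurable function $\Xi$ of $X_1-X_2$ with law $\mu$. It is independent of the sample mean $\bar X$. Take
$$S_n=\bar X-\Xi/T,$$
with a Gaussian kernel and $\varepsilon_n=1/n$. Condition 1 holds because $\varepsilon_n=o(n^{-1/2})$.

In the coordinate $y=T(\theta-s_{\rm obs})$, the true parameter is at $x_n=\Xi+o_P(1)$. The output is proportional to $\rho_n(y-x_n)\mu_n(dy)$, where $\mu_n\to\mu$ weakly and $\sup|\rho_n-\phi|\to0$ in probability. By (5), $U_n\le U_{\phi,\mu}(\Xi)+o_P(1)$, so at every $\theta$,
$$\liminf_n\operatorname{pr}_\theta(U_n<\alpha)\ge\mu\{U_{\phi,\mu}<\alpha\}.\tag{11}$$
The same argument applies to lower tails, and to the tails of the first coordinate when $p>1$.

(a) Use (11) with the extremal law $\mu^*_\beta$ of Theorem 1, for $\beta<\alpha$ close to $\alpha$.

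(b) Write $\mu^*_\beta=(1-\psi)\delta_0+\lambda$, where $\psi=\psi_\phi(\beta)$ and $\lambda$ is carried by $(0,\infty)$. Let $\check\lambda$ be the reflection of $\lambda$, and take $\mu=(\mu^*_\beta+\check\lambda)/(1+\psi)$. Adding mass on the negative axis can only decrease (1) at a point $x>0$. Thus the upper tail is at most $\beta$ on a set of mass $\psi/(1+\psi)$, and by symmetry the same is true of the lower tail. The two error events are disjoint. Apply (11) and let $\beta\uparrow\alpha$.

(c) Take $S_n=1\{\bar X>n^{-1/3}\}$ with exact matching. Under $\theta_0=0$, we have $s_{\rm obs}=0$ with probability tending to one. The likelihood of this value at $\theta=u/T$ is $\Phi(n^{1/6}-\sqrt n\,u/T)$, where $\Phi$ is the standard normal distribution function. Since $\sqrt n/T$ is of order $n^{1/4}$, this tends to $1\{u<0\}$ for $u\ne0$. Hence $U_n\to0$ in probability.

(d) Let $\mu$ be the multivariate Cauchy law of $x=\sqrt V\,G$. Here $G\sim N(0,I_p)$ and $V=\kappa^2/\zeta^2$, with $\zeta$ an independent standard normal variable. Choose $\kappa$ so that $\operatorname{pr}(V<1)>1-\delta/2$.

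The normalization of $\phi(y-x)\mu(dy)$ is a mixture of the laws $N\{vx/(1+v),\,vI_p/(1+v)\}$. Its mixing measure is proportional to
$$e^{-pq(v)/2}\operatorname{pr}(V\in dv),\qquad q(v)=\log(1+v)+\frac{|x|^2/p}{1+v}.$$
As $p\to\infty$, $|x|^2/p\to V$ almost surely. On the event $V<1$, we therefore have $q'(v)\ge v/(1+v)^2$ for all large $p$. The law of $V$ charges every interval $(0,t)$, so the mixing measure concentrates at zero.

On this event the law of $y_1$ converges to a point mass at zero, while $x_1=\sqrt V\,G_1$ is nonzero and does not depend on $p$. One of the two tails at $x_1$ thus tends to zero. Fix $p$ so large that one of them is below $\alpha$ with probability greater than $1-\delta$, and apply (11). ∎
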